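# Online Mixed Discrete and Continuous Optimization with Modular Rewards: The Optimal Factor Is 1 or 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a decision maker who, in each of $T$ rounds, selects at most $H$ of $n$ elements and one point of a centrally symmetric convex domain in $\mathbb R^d$. Each selected element pays an unknown nonnegative concave function of that point. We ask what fraction of the optimal reward can be collected when the elements disagree about the best point, if the regret must be sublinear in $T$ and quasi-polynomial in $n$ and $d$. We prove that for every family of domains the optimal fraction is either $1$ or $1/2$. It is $1$ exactly when the cubes onto which the domains approximately project have polylogarithmic dimension. Our algorithm uses single-point feedback, and our lower bounds allow multi-point feedback. As applications, we show that the horizon needed for a fixed fraction in $(1/2,1)$ is polynomial on $\ell_p$ balls with $1<p<\infty$, quasi-polynomial on the $\ell_1$ ball, and exponential on boxes.

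## 1 Introduction

Many sequential decisions consist of a subset and a parameter shared by its members, such as a group of customers and the design of the product offered to them. Ye, Chi, Liu, Wang and Gupta [1] introduced Online Mixed Discrete and Continuous Optimization (OMDCO) as a framework for choosing a subset and a continuous parameter together. For rewards that are modular in the subset, their regret bounds compete with the full reward of a clairvoyant.

This guarantee rests on [1, Assumption 4], which requires one point to be optimal for all subsets at once. The assumption is natural when each element controls its own coordinate, but it generally fails for a shared parameter. The bounds in [1] that avoid it involve the path length of the best responses to the algorithm's own discrete choices. That length can be of order $T$ even if the reward function never changes.

In this paper, we ask on which continuous domains the assumption can be removed, and what its removal costs on the others. The answer is a dichotomy: on any family of symmetric domains, the removal costs either an arbitrarily small fraction of the reward or exactly half of it. We first review the related work.

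Online optimization over one type of variable is well understood. We use exponential weights with fixed share [2,3] and the one-point gradient estimator of [4]. Applying these tools directly to OMDCO, with an arm for each subset or for each point of a grid, gives regret exponential in $H$ or in $d$. Mixed problems have also been studied in min-max form [5,6], where the two variables belong to opposing players.

For offline problems, the closest work is that of Brandão and Harrow [7]. They approximate bilinear maxima by enumerating nets whose size is controlled by Rademacher type. Their nets are built from known linear functions. In our problem the relevant gradients depend on the point played and are chosen by an adversary. In Euclidean space, Charikar, Steinhardt and Valiant [8] find short lists of candidate minimizers for an unknown subset of given convex functions.

Our analysis draws on methods that split a distribution into weakly correlated parts. Pinning lemmas do this by conditioning on a few samples [9,10], and their relation to mirror descent is developed in [11]. Austin [12] uses entropy arguments to split measures on product spaces into concentrated parts. Our lower bounds use a hidden random set, as is customary for value oracles (e.g., [13]).

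Our contributions are as follows. The main difficulty is that a learner's belief about the best subset is correlated with its belief about the best point. First, we show that in any norm this correlation can be removed by splitting the belief into a number of parts that is controlled by the cube projections of the domain. Second, we turn such splittings into an OMDCO algorithm with dynamic regret of order $T^{2/3}$ and a factor arbitrarily close to $1$. Third, we prove that large cube projections rule out every factor above $1/2$. The results concern regret and feedback; the algorithm is not computationally efficient.

**Notation and Terminology.** Let $[n]=\{1,\dots,n\}$ and let $\Delta_n$ be the probability simplex in $\mathbb R^n$. The Euclidean unit ball and sphere in $\mathbb R^d$ are $\mathbb B$ and $\mathbb S$. We write $\mathbb I\{\cdot\}$ for an indicator and $\mu(F)$ for the mean of $F$ under $\mu$. Entropy, relative entropy and mutual information, in nats, are denoted by $\mathrm{Ent}$, $\mathrm{KL}$ and $\mathrm{MI}$.

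## 2 Problem Formulation and Preliminaries

Let $n\ge2$, $H\in[n]$ and $\mathcal I=\{S\subseteq[n]:|S|\le H\}$. In round $t\in[T]$, the decision maker plays $(S_t,x_t)\in\mathcal I\times\mathcal X$ and earns $f_t(S_t,x_t)$. An adversary chooses $f_t$ with knowledge of the earlier decisions. We make two assumptions throughout.

**Assumption 1.** *The set $\mathcal X\subset\mathbb R^d$ is compact and convex, has nonempty interior, and satisfies $\mathcal X=-\mathcal X$.*

**Assumption 2.** *For each $t$, $f_t(S,x)=\sum_{i\in S}h_t^i(x)$, where each $h_t^i:\mathcal X\to\mathbb R_{\ge0}$ is continuous and concave. Moreover, $f_t\le1$ on $\mathcal I\times\mathcal X$.*

Assumption 1 covers every box after a translation. We write $\|\cdot\|$ for the norm with unit ball $\mathcal X$, and $\|\cdot\|_*$ for its dual. Let $(S_t^\star,x_t^\star)$ maximize $f_t$ over $\mathcal I\times\mathcal X$. Following [1], define the dynamic $\alpha$-regret and the variation of the clairvoyant by

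$$R(\alpha)=\mathbb E\Big[\sum_{t=1}^T\big(\alpha f_t(S_t^\star,x_t^\star)-f_t(S_t,x_t)\big)\Big],$$

$$V_T=1+\sum_{t=1}^{T-1}\big(\mathbb I\{S_t^\star\ne S_{t+1}^\star\}+\|x_t^\star-x_{t+1}^\star\|\big).$$

An instance is *stationary* if $f_t$ does not depend on $t$. We then keep the maximizer fixed, so that $V_T=1$.

**Information pattern.** Under *$m$-point feedback*, the decision maker observes $f_t(S_t,x_t)$ and may evaluate $f_t$ at $m-1$ further points of $2^{[n]}\times\mathcal X$, chosen adaptively. Single-point feedback is the case $m=1$.

For fixed $n$ and $d$, discretization gives sublinear regret for every $\alpha<1$. The question is therefore how the regret grows with $n$ and $d$.

**Definition 1.** *A factor $\alpha\in(0,1]$ is attainable on a family $\mathcal K$ of domains if there is $c\ge1$ with the following property. For all $\mathcal X\in\mathcal K$ and all $n,H,T$, some algorithm with at most $Q=\exp(c\ln^c(2nd))$ evaluations per round satisfies*

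$$R(\alpha)\le Q\,\mathbb E[V_T]\,T^{1-1/c}$$

*on every instance. The optimal factor of $\mathcal K$ is the supremum of its attainable factors.*

The optimal factor will be determined by the following classical parameter (see, e.g., [14]).

**Definition 2.** *For $\gamma\in(0,1)$, the cube dimension $k(\gamma)$ of $\mathcal X$ is the largest $l$ for which there are $v_1,\dots,v_l$ with $\|v_j\|_*\le1$ and*

$$\Big\|\sum_{j=1}^la_jv_j\Big\|_*\ge\gamma\sum_{j=1}^l|a_j|\qquad\text{for all }a\in\mathbb R^l.\tag{1}$$

Comparing support functions shows that these conditions have a geometric meaning. The image of $\mathcal X$ under $x\mapsto(v_j^\top x)_{j\le l}$ contains $[-\gamma,\gamma]^l$ and lies in $[-1,1]^l$. The function $k$ is nonincreasing, and $1\le k(\gamma)\le d$.

## 3 Results on Decoupling the Discrete and Continuous Variables

Suppose that $(S,x)$ is random. If $S$ and $x$ are independent, then by concavity, replacing $x$ with its mean cannot lower the expected reward. This section shows how to reach nearly the same situation by conditioning on a label with few values. The proofs are in Appendix A.

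### 3.1 Decoupling on average

**Definition 3.** *For $\eta\in(0,1)$, the decoupling number $N(n,\eta)$ of $\mathcal X$ is the least $N$ with the following property. For every random pair $(\mathbf p,x)\in\Delta_n\times\mathcal X$ taking finitely many values, there are a jointly distributed label $W\in[N]$ and points $z_1,\dots,z_N\in\mathcal X$ with*

$$\sum_{w=1}^N\sum_{i=1}^n\big\|\mathbb E[\mathbb I\{W=w\}\,\mathbf p_i\,(x-z_w)]\big\|\le\eta.\tag{2}$$

In words, once $W$ is known, an element drawn from $\mathbf p$ says little more about the mean of $x$. Rounding $x$ to a net gives $N(n,\eta)\le(3/\eta)^d$. The next result replaces $d$ by the cube dimension.

**Proposition 1.** *There is an absolute constant $c_0\in(0,1)$ such that the following holds. For any integer $s\ge1$, let $\delta=\frac{\eta}{16(s+1)}$ and $r=\big\lfloor\frac{k(c_0\delta)}{c_0\delta^2}\big\rfloor+1$. Then*

$$\ln N(n,\eta)\le\Big(\frac{32\,r\ln n}{\eta^2}\Big)^{1+1/s}.$$

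The proof uses a random walk on the pairs $(\mathbf p,x)$. Each step draws $r$ elements from $\mathbf p$ and resamples the pair given those elements. When the cube dimension is small, a step barely changes any fixed average $\sum_i\mathbf p_iv_i$ of dual vectors. We tilt the distribution so that the walk forgets its starting point in $s+1$ steps. All such averages must then be nearly constant under the tilted distribution.

For uniformly convex norms, the usual pinning argument [9–11] gives a polynomial bound. Every uniformly convex space satisfies the hypothesis below for some $q$ and $\Gamma$ [15].

**Proposition 2.** *Suppose that $q\ge2$ and that every martingale $(\mathbf m_j)$ with values in $\mathcal X$ satisfies $\sum_j\mathbb E\|\mathbf m_{j+1}-\mathbf m_j\|^q\le\Gamma$. Then $N(n,\eta)\le n^{\Gamma/\eta^q}$.*

### 3.2 Decoupling for every element

An adversary may put all the reward on a few elements, so an average guarantee is not enough. We need a bound for each element, relative to the probability that it is selected.

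**Proposition 3.** *Let $M=(n+1)N(n,\eta)$. For every finitely supported distribution $\mu$ on $\mathcal I\times\mathcal X$, there are probabilities $\pi(w|S,x)$ on $w\in[M]$ and points $z_w\in\mathcal X$ such that, for every $i\in[n]$,*

$$\sum_{w=1}^M\big\|\mathbb E_\mu[\pi(w|S,x)\,\mathbb I\{i\in S\}(x-z_w)]\big\|\le\eta\,\mu(i\in S).\tag{3}$$

## 4 Algorithm Design and Regret Analysis

We first give upper bounds in terms of the decoupling number, and then lower bounds in terms of the cube dimension. The proofs are in Appendix B.

### 4.1 Regret upper bounds

The problem is invariant under linear changes of coordinates. By John's theorem, we may assume in this subsection that $\mathbb B\subseteq\mathcal X\subseteq\sqrt d\,\mathbb B$. Fix $\epsilon\in(0,1/4)$, and let $\mathcal N\subset\mathcal X$ be an $\epsilon/2$-net for $\|\cdot\|$ with $|\mathcal N|\le(5/\epsilon)^d$. Put

$$\Omega=\mathcal I\times\mathcal N,\qquad M=(n+1)N(n,\epsilon^2),\qquad L=\frac{4Mnd^{3/2}}{\epsilon},\qquad\phi(z,y)=\frac{z+\epsilon y}{1+2\epsilon}.$$

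Algorithm 1 keeps a distribution on the exponentially large set $\Omega$. In each round, it scores all of $\Omega$ by estimating tangent planes at only $M$ points.

---

**Algorithm 1** OMDCO with decoupling

**Input:** $\epsilon$, exploration rate $\rho=T^{-1/3}$, learning rate $\lambda=T^{-2/3}/L$.

Let $\mu_1$ be uniform on $\Omega$. For $t=1,\dots,T$:

1. Apply Proposition 3 to $\mu_t$ with $\eta=\epsilon^2$, obtaining $\pi_t$ and $z_{t,1},\dots,z_{t,M}$.
2. Draw $y\in\mathbb B$ and $u\in\mathbb S$ uniformly.
3. With probability $1-\rho$, *exploit*. Draw $(S,x)\sim\mu_t$ and $w\sim\pi_t(\cdot|S,x)$. Let $z=z_{t,w}$ with probability $1/(1+2\epsilon)$, and $z=0$ otherwise. Play $(S,\phi(z,y))$ and set $\hat F_t\equiv0$.
4. Otherwise, *explore*. Draw $w\in[M]$ and $i\in[n]$ uniformly, and toss a fair coin.
   - On heads, play $(\{i\},\phi(z_{t,w},y))$, observe the reward $o$, and let $\hat\ell(x)=o$.
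   - On tails, play $(\{i\},\phi(z_{t,w},u))$, observe $o$, and let $\hat\ell(x)=\frac d\epsilon\,o\,u^\top(x-z_{t,w})$.

   Set $\hat F_t(S,x)=\frac{2Mn}{\rho}\,\pi_t(w|S,x)\,\mathbb I\{i\in S\}\,\hat\ell(x)$ for all $(S,x)\in\Omega$.
5. With $Z_t=\mu_t(e^{\lambda\hat F_t})$, update $\mu_{t+1}=(1-\frac1T)\mu_te^{\lambda\hat F_t}/Z_t+\frac1{T|\Omega|}$.

---

**Theorem 1.** *Consider single-point feedback.*

*(a) Let $P_1=30n^2d^{3/2}\epsilon^{-2}\big(n+d\ln(5/\epsilon)+\ln T\big)$. Algorithm 1 satisfies*

$$R(1-4\epsilon)\le P_1\,N(n,\epsilon^2)\,\mathbb E[V_T]\,T^{2/3}.$$

*(b) On every domain, a variant that always plays $x_t=0$ satisfies*

$$R(1/2)\le5n(n+\ln T)\,\mathbb E[V_T]\,T^{2/3}.$$

• **Comparison to existing works.** Theorem 1(a) needs neither a common maximizer nor a Lipschitz constant, and $V_T$ involves only the clairvoyant's choices. With a common maximizer, [1, Theorem 2(a)] gives order $T^{5/6}$ under two-point feedback. We pay for the weaker assumptions with the loss $4\epsilon$ and the factor $N(n,\epsilon^2)$. Section 5 shows that a cost of this kind is necessary even on the Euclidean ball.

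• **Rewards that are not modular.** Suppose that each $f_t(\cdot,x)$ is monotone and vanishes at $\emptyset$, with submodularity ratio at least $\kappa$ and curvature at most $\bar c$, as defined in [1]. Keep concavity and the bound $f_t\le1$. Then $\tilde f_t(S,x)=(1-\bar c)\sum_{i\in S}f_t(\{i\},x)$ lies between $\kappa(1-\bar c)f_t$ and $f_t$. Algorithm 1 learns only from singletons, so it can be run on $\tilde f_t$. The bound in part (a) then holds with the factor $\kappa(1-\bar c)(1-4\epsilon)$.

### 4.2 Regret lower bounds and the optimal factor

**Theorem 2.** *Consider any randomized algorithm with $m$-point feedback.*

*(a) Let $\psi_1,\dots,\psi_n:\mathcal X\to[0,1]$ be affine, and let $0\le a<b\le1$ with $a+b\ge1$. Suppose that for every $A\subseteq[n]$ of size $H$, some $x_A\in\mathcal X$ has $\psi_i(x_A)=b$ for $i\in A$ and $\psi_i(x_A)\le a$ for $i\notin A$. Then, for any $\theta\in(0,1/2)$ and $\alpha\in(0,1]$, some stationary instance has*

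$$\frac{R(\alpha)}T\ge\alpha\big(b-\theta(b-a)\big)-\frac{a+b}2-mT\Big(\frac{eH}{\theta n}\Big)^{\theta H}.\tag{4}$$

*(b) Let $0<\epsilon\le1/6$, $e^2/\epsilon\le n\le k(1-2\epsilon)$ and $H=\lfloor\epsilon n/e^2\rfloor$. If $mT\le\frac\epsilon2e^{\epsilon^2n/15}$, then some stationary instance has $R(\frac12+3\epsilon)\ge\epsilon T/2$.*

Proposition 1 uses the cube dimension at a scale near $0$, whereas Theorem 2(b) uses it at a scale near $1$. These two dimensions are polynomially related, which gives our main result.

**Theorem 3.** *Let $\mathcal K$ be any family of domains satisfying Assumption 1.*

*(a) If there is $c$ such that $k(1/2)\le c\ln^c(3d)$ throughout $\mathcal K$, then every $\alpha<1$ is attainable, with single-point feedback.*

*(b) Otherwise, $\alpha$ is attainable if and only if $\alpha\le1/2$.*

*In particular, the optimal factor of $\mathcal K$ is $1$ or $1/2$.*

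• **Relation to cotype.** Let $\mathcal K$ consist of the unit balls of all finite-dimensional subspaces of a Banach space. Its optimal factor is $1$ if and only if the space has finite cotype. To see this, we use two standard facts [16].

If the space has cotype $q$, Pisier's bound on the Rademacher projection shows that the dual of each $d$-dimensional subspace has type $q/(q-1)$ with constant $O(\ln(3d))$. Taking random signs in (1) then gives $k(1/2)=O(\ln^q(3d))$. If the space has no finite cotype, the Maurey–Pisier theorem provides a $2$-isomorphic copy of $\ell_\infty^d$ for every $d$. These copies have $k(1/2)=d$.

## 5 Applications

We apply the results to three common constraints on a shared parameter. The proofs of the propositions are in Appendix C.

**Example 1 (range constraints).** On $\mathcal X=[-1,1]^d$ we have $k(\gamma)=d$ for all $\gamma$. By Theorem 2(b) with $n=d$, any fixed factor above $1/2$ requires $e^{\Omega(d)}$ evaluations in total. Thus the factor $1$ obtained in [1] for modular rewards on boxes falls to exactly $1/2$ when the elements share the coordinates.

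**Example 2 (energy constraints).** Let $\mathcal X$ be the unit ball of $\ell_p^d$ with $1<p<\infty$. Put $q=\max\{2,p\}$. Let $\Gamma_p=1/(p-1)$ for $p\le2$ and $\Gamma_p=2^{p-1}$ for $p>2$.

**Proposition 4.** *Consider Example 2.*

*(a) Algorithm 1 satisfies $R(1-4\epsilon)\le P_1\,n^{\Gamma_p/\epsilon^{2q}}\,\mathbb E[V_T]\,T^{2/3}$.*

*(b) Let $0<\epsilon\le1/16$ and $H=\lfloor(16\epsilon)^{-p}\rfloor\le n\le d$. If $mT\le\frac\epsilon2(\frac n{4eH})^{H/4}$, then every algorithm with $m$-point feedback has $R(1-\epsilon)\ge\epsilon T/2$ on some stationary instance.*

Every fixed factor below $1$ therefore admits polynomial regret on these balls. The degree of the polynomial must grow as a power of $1/\epsilon$.

**Example 3 (budget constraints).** Let $\mathcal X$ be the unit ball of $\ell_1^d$, with $d\ge3$.

**Proposition 5.** *Consider Example 3.*

*(a) Algorithm 1 satisfies $R(1-4\epsilon)\le P_1\,n^{e^2(\ln d)/\epsilon^4}\,\mathbb E[V_T]\,T^{2/3}$.*

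*(b) For $0<\epsilon\le1/6$, there is $c_\epsilon>0$ such that the following holds for all large $d$, with $n=d$ and $H=\big\lfloor\frac{\ln d}{2\ln(2/\epsilon)}\big\rfloor$. If $mT\le d^{c_\epsilon\ln d}$, then every algorithm with $m$-point feedback has $R(\frac12+3\epsilon)\ge\epsilon T/2$ on some stationary instance.*

For $n=d$, every fixed factor in $(1/2,1)$ thus takes $d^{\Theta(\ln d)}$ rounds on the worst stationary instances. This shows that "quasi-polynomial" cannot be replaced by "polynomial" in Theorem 3(a). Indeed, the $\ell_1$ balls fall under that case by Proposition 5(a), but with polynomial regret their best factor is $1/2$.

## 6 Conclusion

We determined the optimal factor for OMDCO with modular rewards on every family of centrally symmetric domains. It is $1$ or $1/2$, and the cube dimension decides which. The upper bound comes from a decoupling result that holds in every norm. Directions for further work include efficient implementations, the optimal dependence on $\epsilon$ and $T$, and domains without symmetry.

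## A Proofs in Section 3

### A.1 Proof of Proposition 1

We use Lemmas 1 and 2 from Appendix D, and take $c_0$ from Lemma 1. Let $\mu$ be the law of $\sigma=(\mathbf p,x)$. Let $\mathsf P$ be the channel that maps $\sigma$ to $Y=(i_1,\dots,i_r)\in[n]^r$, whose entries are independent with law $\mathbf p$. Set

$$B=32r\ln n/\eta^2,\qquad\beta=B^{1/s}.$$

Lemma 2 gives a distribution $\nu\le n^{\beta r}\mu$ with

$$\mathrm{KL}(\nu'\mathsf P\,\|\,\nu\mathsf P)\le\mathrm{KL}(\nu'\|\nu)/\beta\qquad\text{for all }\nu'.\tag{5}$$

Let $z=\mathbb E_\nu x$. We claim that

$$\sum_{i=1}^n\|\mathbb E_\nu[\mathbf p_i(x-z)]\|\le\eta/2.\tag{6}$$

Define a Markov chain $\sigma_0,Y_0,\sigma_1,Y_1,\dots,\sigma_{s+1}$ as follows. Draw $\sigma_0\sim\nu$. Draw $Y_j$ from $\mathsf P(\cdot|\sigma_j)$, and draw $\sigma_{j+1}$ from the posterior of $\nu$ given $Y_j$. Each $\sigma_j$ has law $\nu$, and the pairs $(\sigma_j,Y_j)$ and $(\sigma_{j+1},Y_j)$ have the same law.

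We have $\mathrm{MI}(\sigma_0;\sigma_1)\le\mathrm{Ent}(Y_0)\le r\ln n$. Apply data processing, and then (5) to the conditional law of $\sigma_j$ given $\sigma_0$. This gives

$$\mathrm{MI}(\sigma_0;\sigma_{j+1})\le\mathrm{MI}(\sigma_0;Y_j)\le\mathrm{MI}(\sigma_0;\sigma_j)/\beta.$$

Hence $\mathrm{MI}(\sigma_0;\sigma_{s+1})\le\eta^2/32$. By Pinsker's inequality, the law of $(\sigma_0,\sigma_{s+1})$ is within total variation $\eta/8$ of $\nu\otimes\nu$.

Choose $v_i$ with $\|v_i\|_*\le1$ that attains the $i$th norm in (6). Put $\bar v(\sigma)=\sum_i\mathbf p_iv_i$ and $\hat v(Y)=\frac1r\sum_{l=1}^rv_{i_l}$. Lemma 1(b) gives $\mathbb E\|\hat v(Y_j)-\bar v(\sigma_j)\|_*\le2\delta$, and the same bound holds with $\sigma_{j+1}$ in place of $\sigma_j$. Therefore

$$\mathbb E\|\bar v(\sigma_0)-\bar v(\sigma_{s+1})\|_*\le4\delta(s+1)=\eta/4.$$

These norms lie in $[0,2]$. For independent $\sigma,\sigma'\sim\nu$, the total variation bound thus gives $\mathbb E\|\bar v(\sigma)-\bar v(\sigma')\|_*\le\eta/2$. With $x$ denoting the second component of $\sigma$, the left side of (6) equals

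$$\mathbb E[\bar v(\sigma)^\top(x-z)]=\mathbb E[(\bar v(\sigma)-\bar v(\sigma'))^\top x]\le\eta/2.$$

This proves the claim.

Assign the label $1$ and the point $z$ to the part $n^{-\beta r}\nu$ of $\mu$. Repeat the construction on the normalized remainder, with a new label each time. After $J=\lceil n^{\beta r}\ln(2/\eta)\rceil$ steps, the remaining mass is at most $\eta/2$. Give it one more label and the point $0$.

By (6), the first $J$ labels contribute at most $\eta/2$ to (2). The last label also contributes at most $\eta/2$. Finally,

$$\ln(J+1)\le\beta r\ln n+\ln\big(2+\ln(2/\eta)\big)\le\beta B/32+2/\eta\le\beta B.\qquad\blacksquare$$

### A.2 Proof of Proposition 2

Given $(\mathbf p,x)$, draw $i_1,i_2,\dots$ independently from $\mathbf p$, and let $\mathbf m_j=\mathbb E[x|i_1,\dots,i_j]$. By the hypothesis and Jensen's inequality, some integer $0\le j\le\Gamma/\eta^q$ satisfies $\mathbb E\|\mathbf m_{j+1}-\mathbf m_j\|\le\eta$. Take $W=(i_1,\dots,i_j)$ and $z_W=\mathbf m_j$. The left side of (2) is

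$$\sum_{w,i}\big\|\mathbb E[\mathbb I\{W=w,\,i_{j+1}=i\}(x-\mathbf m_j)]\big\|=\mathbb E\|\mathbf m_{j+1}-\mathbf m_j\|\le\eta.\qquad\blacksquare$$

### A.3 Proof of Proposition 3

For each choice of $(\pi,z)$ with $N(n,\eta)$ labels, let $\xi\in\mathbb R^n$ collect the left sides of (3). These vectors form a compact set $\Xi$. Let $\zeta_i=\eta\,\mu(i\in S)$.

We first show that for every $\mathbf a\in\mathbb R^n_{\ge0}$, some $\xi\in\Xi$ has $\mathbf a^\top\xi\le\mathbf a^\top\zeta$. Put $\mathbf a(S)=\sum_{i\in S}\mathbf a_i$ and $\bar a=\mathbb E_\mu\mathbf a(S)$. If $\bar a=0$, any $\xi\in\Xi$ works.

Otherwise, reweight $\mu$ by $\mathbf a(S)/\bar a$ and apply Definition 3 with $\mathbf p_i=\mathbf a_i\mathbb I\{i\in S\}/\mathbf a(S)$. Let $\pi(\cdot|S,x)$ be the law of the resulting label given $(\mathbf p,x)$, defined arbitrarily when $\mathbf a(S)=0$. Then $\mathbf a^\top\xi$ is $\bar a$ times the left side of (2). It is therefore at most $\eta\bar a=\mathbf a^\top\zeta$.

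It follows that $\mathrm{conv}\,\Xi$ meets $\zeta-\mathbb R^n_{\ge0}$. If it did not, strict separation would give an $\mathbf a\ge0$ contradicting what we just showed. By Carathéodory's theorem, a point of the intersection is a convex combination of $n+1$ vectors of $\Xi$.

Select one of the corresponding choices at random with these weights, independently of $(S,x)$, and append its index to the label. The left sides of (3) then equal that convex combination. $\blacksquare$

## B Proofs in Section 4

### B.1 Proof of Theorem 1

*Proof of (a):* For $z\in(1+\epsilon)\mathcal X$, define $g_t^i(z)=\mathbb E_y[h_t^i(\phi(z,y))]$ with $y$ uniform on $\mathbb B$. This function is concave and takes values in $[0,1]$. By [4, Lemma 2.1], for $z\in\mathcal X$,

$$\nabla g_t^i(z)=\tfrac d\epsilon\,\mathbb E_u[h_t^i(\phi(z,u))\,u].\tag{7}$$

We need two more properties. If $x\in\mathcal X$ and $\|z-x\|\le\epsilon$, then

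$$\phi(z,y)=\frac{x}{1+2\epsilon}+\frac{2\epsilon}{1+2\epsilon}\cdot\frac{(z-x)/\epsilon+y}{2},$$

and the last fraction lies in $\mathcal X$. Concavity and nonnegativity give

$$g_t^i(z)\ge h_t^i(x)/(1+2\epsilon).\tag{8}$$

Next, for $z,x'\in\mathcal X$ we have $0\le g_t^i(z-\epsilon x')\le g_t^i(z)-\epsilon\nabla g_t^i(z)^\top x'$. Also, $g_t^i(z)\le g_t^i(z)+g_t^i(-z)\le2g_t^i(0)$. Thus

$$\|\nabla g_t^i(z)\|_*\le2g_t^i(0)/\epsilon.\tag{9}$$

Define the surrogate reward

$$F_t(S,x)=\sum_w\pi_t(w|S,x)\sum_{i\in S}\Big(g_t^i(z_{t,w})+\nabla g_t^i(z_{t,w})^\top(x-z_{t,w})\Big).$$

Let $\mathbb E_t$ denote expectation given the past and $f_t$. By (7) and step 4, at every point of $\Omega$,

$$\mathbb E_t\hat F_t=F_t,\qquad|\hat F_t|\le L/\rho,\qquad\mathbb E_t\hat F_t^2\le L^2/\rho.$$

In particular, $\lambda|\hat F_t|\le1$ and $\lambda^2\mathbb E_t\hat F_t^2\le1/T$.

First, we compare the surrogate with the algorithm's reward. By (3) and (9), the gradient terms contribute at most $\sum_i2\epsilon\,g_t^i(0)\mu_t(i\in S)$ to $\mu_t(F_t)$. Hence

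$$\mu_t(F_t)\le\mathbb E_{\mu_t,\pi_t}\sum_{i\in S}\big(g_t^i(z_{t,w})+2\epsilon\,g_t^i(0)\big).$$

The right side is $1+2\epsilon$ times the mean reward of step 3. Since rewards lie in $[0,1]$,

$$\mu_t(F_t)\le(1+2\epsilon)\big(\mathbb E_tf_t(S_t,x_t)+\rho\big).\tag{10}$$

Second, we compare the surrogate with the clairvoyant's reward. Choose $\bar x_1\in\mathcal N$ within $\epsilon/2$ of $x_1^\star$. Keep $\bar x_t=\bar x_{t-1}$ if this point is within $\epsilon$ of $x_t^\star$. Otherwise, reset it to a net point within $\epsilon/2$ of $x_t^\star$. Let $\sigma_t^\star=(S_t^\star,\bar x_t)$. Tangent planes lie above a concave function, so (8) gives

$$F_t(\sigma_t^\star)\ge f_t(S_t^\star,x_t^\star)/(1+2\epsilon).\tag{11}$$

Between successive choices of a net point, $x_t^\star$ travels more than $\epsilon/2$. The sequence $\sigma^\star$ therefore has at most $2V_T/\epsilon$ constant segments.

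Third, we bound the regret for the surrogate. Let $\Pi$ be the law on $\Omega^T$ of a chain that starts uniformly and, at each step, is redrawn uniformly with probability $1/T$. Since $(1-1/T)^{T-1}\ge1/e$,

$$\Lambda:=-\ln\Pi(\sigma^\star)\le(2V_T/\epsilon)\ln(T|\Omega|)+1.\tag{12}$$

Induction on step 5 gives $\prod_tZ_t=\sum_{\sigma\in\Omega^T}\Pi(\sigma)\exp(\lambda\sum_t\hat F_t(\sigma_t))$. The inequality $e^\tau\le1+\tau+\tau^2$ for $|\tau|\le1$ gives $\mathbb E_t\ln Z_t\le\lambda\mu_t(F_t)+1/T$. Keeping only the term $\sigma=\sigma^\star$, we obtain

$$\lambda\,\mathbb E\sum_t\big(\hat F_t(\sigma_t^\star)-\mu_t(F_t)\big)\le\mathbb E\Lambda+1.\tag{13}$$

The same inequality gives $\mathbb E_te^{\lambda(F_t-\hat F_t)}\le e^{1/T}$ at every point of $\Omega$. Consequently,

$$\mathbb E\sum_{\sigma\in\Omega^T}\Pi(\sigma)\exp\Big(\lambda\sum_t(F_t-\hat F_t)(\sigma_t)\Big)\le e.$$

Keep the term $\sigma=\sigma^\star$, which may be random, and apply Jensen's inequality:

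$$\lambda\,\mathbb E\sum_t(F_t-\hat F_t)(\sigma_t^\star)\le\mathbb E\Lambda+1.\tag{14}$$

Add (13) and (14), substitute (10) and (11), and use $(1+2\epsilon)^{-2}\ge1-4\epsilon$. This yields

$$R(1-4\epsilon)\le\big(1+2L(\mathbb E\Lambda+1)\big)T^{2/3}.\tag{15}$$

We have $\ln(T|\Omega|)\le P_0:=n+d\ln(5/\epsilon)+\ln T$. By (12), the coefficient in (15) is at most $1+4L+4LP_0\mathbb E[V_T]/\epsilon\le5LP_0\mathbb E[V_T]/\epsilon$. Substituting $L$ and using $n+1\le3n/2$ proves (a).

*Proof of (b):* Take $\Omega=\mathcal I$ and $L=n$. Exploit by playing $(S,0)$ with $S\sim\mu_t$. Explore by playing $(\{i\},0)$ for a uniform $i$, and set $\hat F_t(S)=(n/\rho)\mathbb I\{i\in S\}\,o$. Its mean is $F_t(S)=f_t(S,0)$, and

$$f_t(S,0)\ge\tfrac12\big(f_t(S,x)+f_t(S,-x)\big)\ge\tfrac12f_t(S,x).$$

Inequalities (13) and (14) hold with $\sigma_t^\star=S_t^\star$ and $\Lambda\le V_T(n+\ln T)+1$. Hence $R(1/2)$ is at most the right side of (15), which gives the stated bound. $\blacksquare$

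### B.2 Proof of Theorem 2

*Proof of (a):* If $eH\ge\theta n$, the right side of (4) is negative and the zero reward suffices. Assume that $eH<\theta n$.

Below, $A$ and $B$ are subsets of $[n]$ of size $H$. Put $\psi_B=\frac1H\sum_{i\in B}\psi_i$. Call $B$ *light for $A$* if $|B\cap A|<\theta H$. Light sets exist because $n>2H$. Define

$$h_A^i(x)=\frac1H\min\Big\{\psi_i(x),\ a+b-\max_{B\text{ light for }A}\psi_B(x)\Big\}.$$

Define $h_0^i$ in the same way, with the maximum taken over all $B$. These functions are continuous and concave. They take values in $[0,1/H]$ because $a+b\ge1$. The corresponding modular rewards $f_A$ and $f_0$ therefore satisfy Assumption 2.

Every light $B$ has $\psi_B(x_A)\le a+\theta(b-a)$, so

$$f_A(A,x_A)\ge b-\theta(b-a).\tag{16}$$

Let $B(x)$ maximize $\psi_B(x)$ over all $B$, with a fixed rule for ties. For $S\in\mathcal I$,

$$f_0(S,x)\le\min\{\psi_{B(x)}(x),\ a+b-\psi_{B(x)}(x)\}\le(a+b)/2.\tag{17}$$

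Moreover, if $B(x)$ is light for $A$, then $f_A(S,x)=f_0(S,x)$ for every $S\subseteq[n]$.

Draw $A$ uniformly and let $j=\lceil\theta H\rceil$. A fixed $B$ fails to be light with probability at most

$$\binom Hj\Big(\frac Hn\Big)^j\le\Big(\frac{eH^2}{jn}\Big)^j\le\Big(\frac{eH}{\theta n}\Big)^{\theta H}=:\tau.$$

Fix the algorithm's random seed and run it on $f_0$. It evaluates at most $mT$ points, and they do not depend on $A$. With probability at least $1-mT\tau$, the set $B(x)$ is light at all of them. In that event, the run on $f_A$ is identical, by induction over the evaluations.

By (17), the mean reward per round on $f_A$, averaged over $A$ and the seed, is at most $(a+b)/2+mT\tau$. Some fixed $A$ satisfies the same bound. Together with (16), this gives (4).

*Proof of (b):* Take $n$ vectors satisfying (1) with $\gamma=1-2\epsilon$, and let $\psi_i(x)=(1+v_i^\top x)/2$. The image of $\mathcal X$ under $(\psi_i)_i$ contains $[\epsilon,1-\epsilon]^n$. Apply (a) with $a=\theta=\epsilon$, $b=1-\epsilon$ and $\alpha=\frac12+3\epsilon\le1$.

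The first two terms on the right of (4) total at least $\alpha(1-2\epsilon)-\frac12\ge\epsilon$. Also, $eH/(\theta n)\le1/e$ and $H\ge\epsilon n/(2e^2)\ge\epsilon n/15$. Thus $mT\tau\le\epsilon/2$. $\blacksquare$

### B.3 Proof of Theorem 3

For $\gamma,\gamma'\in(0,1)$, choose $j$ with $\gamma^{2^j}\le\gamma'$. Lemma 1(a) gives $k(\gamma')+1\le(k(\gamma)+1)^{2^j}$. Hence, if the cube dimension is polylogarithmic in $d$ throughout $\mathcal K$ at one scale, it is so at every fixed scale.

Under the hypothesis of (a), Proposition 1 with $s=1$ now shows that $\ln N(n,\epsilon^2)$ is polylogarithmic in $nd$ for each fixed $\epsilon$. Theorem 1(a) proves (a), after absorbing $\ln T$ into a power of $T$.

For (b), Theorem 1(b) shows that every $\alpha\le1/2$ is attainable. Suppose that a larger factor is attainable. Then so is $\frac12+3\epsilon$ for some $0<\epsilon\le1/6$, say with constant $c$.

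Fix $\mathcal X\in\mathcal K$ and let $n=k(1-2\epsilon)\le d$. If $n\ge e^2/\epsilon$, take $H$ as in Theorem 2(b) and $T=\lceil(4Q/\epsilon)^c\rceil$. Attainability gives regret at most $\epsilon T/4$ on all stationary instances. Theorem 2(b) then forces

$$QT>\tfrac\epsilon2e^{\epsilon^2n/15}.$$

It follows that $n=O(\ln^c(3d))$, with a constant depending only on $c$ and $\epsilon$. The same bound is trivial if $n<e^2/\epsilon$. Thus $k(1-2\epsilon)$ is polylogarithmic throughout $\mathcal K$, and so is $k(1/2)$. This contradicts the hypothesis of (b). $\blacksquare$

## C Proofs in Section 5

For the upper bounds, suppose that $\Phi:\mathcal X\to[0,1]$ satisfies

$$\Phi(x')\ge\Phi(x)+\nabla\Phi(x)^\top(x'-x)+\|x'-x\|^q/\Gamma.\tag{18}$$

Taking expectations along a martingale and summing gives the hypothesis of Proposition 2. Theorem 1(a) then applies with $N(n,\epsilon^2)\le n^{\Gamma/\epsilon^{2q}}$.

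### C.1 Proof of Proposition 4

For $p\le2$, (18) holds with $\Phi=\|\cdot\|_p^2$ and $\Gamma=1/(p-1)$ by the sharp uniform convexity inequality [17]. For $p>2$, let $\Phi=\|\cdot\|_p^p$. Clarkson's inequality gives

$$\Phi(x)+\Phi(x')\ge2\Phi\big(\tfrac{x+x'}2\big)+2^{1-p}\|x'-x\|_p^p.$$

Bounding the midpoint value below by the tangent plane at $x$ gives (18). This proves (a).

For (b), use Theorem 2(a) with $\psi_i(x)=(1+x_i)/2$. Let $x_A$ equal $H^{-1/p}$ on $A$ and $0$ elsewhere. Then $a=1/2$ and $b-a=H^{-1/p}/2\ge8\epsilon$. With $\theta=1/4$ and $\alpha=1-\epsilon$, the first two terms on the right of (4) total at least $(b-a)/4-\epsilon\ge\epsilon$. The subtracted last term is at most $\epsilon/2$. $\blacksquare$

### C.2 Proof of Proposition 5

Let $p=1+1/\ln d$. Since $\|x\|_p\le\|x\|_1\le e\|x\|_p$, the function $\Phi=\|\cdot\|_p^2$ satisfies (18) for the $\ell_1$ norm, with $q=2$ and $\Gamma=e^2\ln d$. This proves (a).

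For (b), let $G\in\{0,1\}^{d\times d}$ have independent entries of mean $\epsilon/2$. For $|A|=H$, let $J_A$ be the set of columns whose entries in the rows $A$ are all $1$. Its mean size is $d(\epsilon/2)^H\ge\sqrt d$. By the Chernoff bound, $|J_A|\ge\sqrt d/2$ except with probability $e^{-\sqrt d/8}$.

Given such a $J_A$, a row $i\notin A$ has more than $\epsilon|J_A|$ ones in these columns with probability at most $e^{-\epsilon\sqrt d/12}$. There are at most $d^{H+1}=e^{O(\ln^2d)}$ pairs $(A,i)$. For large $d$, we can therefore fix a matrix $G$ for which none of these exceptional events occurs.

Define $\psi_i(x)=\frac12\big(1+\sum_j(2G_{ij}-1)x_j\big)$, which maps $\mathcal X$ into $[0,1]$. Let $x_A$ be the uniform probability vector on $J_A$. Then $\psi_i(x_A)$ is the fraction of ones in row $i$ on $J_A$. Theorem 2(a) applies with $b=1$ and $a=\theta=\epsilon$.

For $\alpha=\frac12+3\epsilon$, the first two terms on the right of (4) total at least $\alpha(1-\epsilon)-(1+\epsilon)/2\ge\epsilon$. For large $d$, we also have $(eH/(\epsilon d))^{\epsilon H}\le d^{-\epsilon H/2}$. Since $H$ is of order $\ln d$, the claim follows. $\blacksquare$

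## D Auxiliary Results

The first lemma collects two known facts. Part (a) is James's blocking argument [18], and part (b) follows from Elton's theorem.

**Lemma 1.** *(a) For $\gamma\in(0,1)$, $k(\gamma^2)+1\le(k(\gamma)+1)^2$.*

*(b) There is an absolute constant $c_0\in(0,1)$ such that the following holds. If $\delta\in(0,1)$, $r>k(c_0\delta)/(c_0\delta^2)$, and $v_1,\dots,v_r$ are i.i.d. in the dual unit ball, then $\mathbb E\|\frac1r\sum_jv_j-\mathbb Ev_1\|_*\le2\delta$.*

**Proof.** (a) Let $l=k(\gamma)+1$. Suppose that $l^2$ vectors of the dual unit ball satisfy (1) with $\gamma^2$. Split them into $l$ blocks of size $l$. Each block violates (1) with $\gamma$, so it has a linear combination $u_j$ with $\|u_j\|_*<\gamma$ whose coefficients have absolute sum $1$. The $l$ vectors $u_j/\gamma$ then lie in the dual unit ball and satisfy (1) with $\gamma$, a contradiction.

(b) We use Elton's theorem in the form due to Mendelson and Vershynin [14, Section 1 and Theorem 4.3]. It states that if $r$ vectors in the unit ball of a normed space satisfy $\mathbb E\|\sum_j\pm v_j\|\ge\delta r$ for independent uniform signs, then at least $c_0\delta^2r$ of them satisfy (1) in that norm with $\gamma=c_0\delta$.

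By the choice of $r$, every realization of the $v_j$ therefore has $\mathbb E_\pm\|\sum_j\pm v_j\|_*<\delta r$. Symmetrization gives the claim. $\blacksquare$

The second lemma shows that every distribution has a bounded tilt under which a given channel contracts relative entropy. Its proof is in the spirit of the variational description of strong data processing in [19].

**Lemma 2.** *Let $\mu$ be a finitely supported distribution, let $\mathsf P$ be a channel from its support to a finite set $\mathcal Y$, and let $\beta>0$. There is a distribution $\nu\le|\mathcal Y|^\beta\mu$ that satisfies (5).*

**Proof.** Let $\nu$ minimize the continuous function

$$\Psi(\nu')=\mathrm{KL}(\nu'\|\mu)+\beta\,\mathrm{Ent}(\nu'\mathsf P)$$

over distributions on the support of $\mu$. Define $\chi(\sigma)=-\sum_y\mathsf P(y|\sigma)\ln(\nu\mathsf P)(y)\in[0,\infty]$, which is finite on the support of $\nu$. Let $\tilde\nu=\mu e^{-\beta\chi}/Z$, where $Z>0$ is the normalizing constant. For every $\nu'$ supported on $\{\chi<\infty\}$,

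$$\Psi(\nu')+\beta\,\mathrm{KL}(\nu'\mathsf P\|\nu\mathsf P)=\mathrm{KL}(\nu'\|\mu)+\beta\,\nu'(\chi)=\mathrm{KL}(\nu'\|\tilde\nu)-\ln Z.\tag{19}$$

Taking $\nu'=\tilde\nu$ gives $\Psi(\nu)\le\Psi(\tilde\nu)\le-\ln Z$. Taking $\nu'=\nu$ gives $\Psi(\nu)=\mathrm{KL}(\nu\|\tilde\nu)-\ln Z$. Hence $\nu=\tilde\nu$ and

$$-\ln Z=\Psi(\nu)\le\Psi(\mu)\le\beta\ln|\mathcal Y|.$$

Since $\chi\ge0$, we obtain $\nu\le\mu/Z\le|\mathcal Y|^\beta\mu$. Substituting $\Psi(\nu')\ge-\ln Z$ into (19) proves (5) for every $\nu'$ supported on $\{\chi<\infty\}$. For any other $\nu'$, the right side of (5) is infinite. $\blacksquare$
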